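# The Oracle Complexity of Bilevel Actor-Critic with a Linear Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic can be posed as a bilevel optimization problem in which the actor follows a hypergradient. For a linear critic with condition number $\kappa$, Prakash et al. use Nyström's method and give a cost of $O(\kappa^4/\epsilon)$ for reaching squared hypergradient norm $\epsilon$. We determine how far this cost can be lowered.

We assume a fixed discount factor, a smooth policy class, a least-squares linear critic, and black-box access to exact gradients and Hessian-vector products. The goal is an $\epsilon$-stationary policy whose objective is at most $\sqrt\epsilon$ worse than the initial one. Let $p$ be the number of features, and let $\tau$ be the largest squared feature norm divided by the critic's strong convexity constant. For $\epsilon\le c/\log^4(3\tau)$, the randomized query complexity is, up to logarithmic factors,
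$$\frac1\epsilon+\min\left\{\frac{\kappa^{1/2}}{\epsilon^{3/4}},\ \frac{\tau^{1/3}}{\epsilon^{2/3}},\ \frac{p}{\epsilon^{1/2}}\right\}.$$
The upper bound recycles past critics and uses the Nyström matrix as a preconditioner. The lower bound holds for every randomized algorithm in this model.

## 1 Introduction

A bilevel optimization (BLO) problem minimizes $f(x,y^*(x))$, where $y^*(x)$ minimizes an inner objective $g(x,\cdot)$. The total derivative in $x$ is called the hypergradient. Evaluating it takes an inner solve and an inverse Hessian vector product (IHVP), and both are expensive when $g$ is ill-conditioned.

Prakash et al. [1] treat actor-critic as a BLO with the actor as leader, and approximate the IHVP by Nyström's method. Their convergence theorem prescribes an actor learning rate of order $\kappa^{-3}$. It counts $O(\kappa^3/\epsilon)$ IHVPs and $O(\kappa^4/\epsilon)$ critic gradients, and they credit Nyström's method with saving a factor $\sqrt\kappa$ per IHVP. We ask which of these factors the problem itself requires.

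### 1.1 Actor-Critic Methods

Consider a finite Markov decision process (MDP) with rewards in $[-1,1]$, start distribution $\rho_0$, and discount factor $\gamma\in(0,1)$. A policy $\pi_\theta$, $\theta\in\mathbb R^n$, has value function $V_\theta$ and normalized discounted occupancy distribution $d_\theta$. A linear critic predicts $\phi(s)^\top\omega$ at state $s$. The objectives of [1] are
$$L(\theta,\omega)=\tfrac12\,\mathbb E_{s\sim d_\theta}\big(V_\theta(s)-\phi(s)^\top\omega\big)^2,\qquad J(\theta,\omega)=\mathbb E_{s\sim d_\theta}\,\phi(s)^\top\omega ,$$
and the problem, called AC-BLO, is
$$\min_\theta\ \Phi(\theta)\doteq-J(\theta,\omega^*(\theta)),\qquad \omega^*(\theta)=\arg\min_\omega L(\theta,\omega).$$

We call this $J$ the *occupancy objective*. We also treat the *start-state objective* $J=\mathbb E_{s\sim\rho_0}\phi(s)^\top\omega$, which is the critic's estimate of the return.

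### 1.2 Contributions

We prove the upper and lower bounds in the abstract for both objectives (Theorems 4.3 and 5.2). They concern exact black-box queries, fixed $\gamma$, Assumptions 2.1 and 2.2, and the solutions of Definition 2.4. The lower bound also needs $\epsilon\le c/\log^4(3\tau)$.

If the features have norm at most one and the critic's loss is $\mu$-strongly convex, one may take $\kappa=\tau=1/\mu$. With no further restriction on the number of features, the complexity is then
$$\widetilde\Theta\!\left(\frac1\epsilon+\frac{\kappa^{1/3}}{\epsilon^{2/3}}\right).$$
Up to logarithms, ill-conditioning is therefore free until $\kappa$ reaches $1/\epsilon$, and beyond that point no algorithm avoids it. The three terms in the general minimum are attained with no preconditioner, with a Nyström preconditioner, and with the full Hessian.

**Related work.** Stackelberg formulations of actor-critic appear in [2, 3], and Nyström hypergradients in [4]. The rate in [1] adapts the general BLO analysis of [5].

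In our convention for $\epsilon$, the best general bounds we know are those reported by Chen, Ji and Zhang [6]. They are $\widetilde O(\kappa^{7/2}/\epsilon)$ and $\Omega(\kappa^{5/2}/\epsilon)$, and the latter is tight for quadratic inner problems with constant Hessian. Even nonconvex-strongly-concave minimax problems require $\Omega(\sqrt\kappa/\epsilon)$ queries [7]. These results assume global Lipschitz bounds on the objectives, whereas we assume smoothness of the policy. Their hard instances are not actor-critic problems, and our upper bound is below all of these rates in its polynomial dependence.

For a single quadratic minimization, Liu et al. [8] obtain the complexity $\widetilde\Theta(\min\{\kappa^{1/2},\tau^{1/3},p\})$. Sharp bounds for a single linear system are in [9]. Our problem contains an adaptive sequence of systems, among which work can be shared.

Several ingredients are borrowed:

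- Nyström preconditioning is analyzed in [10], and reusing one Hessian over many steps in [11].
- Optimizing over a growing span of past solutions is the reduced-basis method [12]. See [13] for subspace recycling in BLO.
- The lower bound builds on the chain constructions of [14] and the hidden Wishart method of [15].

The new steps are the condition-free regularity and recycling estimates (Lemmas 4.1 and 4.2), an exponentially small bound on guessing a block of an inverse (Lemma 5.1), and an MDP that forces many such blocks to be computed.

## 2 Mathematical Preliminaries

**Notation.** Norms are Euclidean or operator norms unless marked, and $\mathbf e_i$ is a standard basis vector. Positive constants $c,C$ depend at most on $\gamma$. The notation $\widetilde O$ hides powers of $\log(3\tau/\epsilon)$, and $\ell=\log(3\tau)$. Write
$$H_\theta=\mathbb E_{d_\theta}\phi\phi^\top,\qquad a_\theta=\nabla_\omega J,\qquad b_\theta=\mathbb E_{d_\theta}V_\theta\,\phi,\qquad \langle x,x'\rangle_\theta=x^\top H_\theta x' .$$

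**Assumption 2.1 (Smooth policy).** The policy is twice continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta(a\mid s)\|\le1$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le1$ for every available action.

**Assumption 2.2 (Features).** There are at most $p$ features. For a known $\mu>0$, all $\theta$ and all $s$,
$$\mu I\preceq H_\theta\preceq\kappa\mu I,\qquad\|\phi(s)\|^2\le\tau\mu .$$

Since $\operatorname{tr}H_\theta\le\tau\mu$, we may assume $1\le\kappa,p\le\tau$. The dimension $n$ and the size of the MDP are unrestricted.

**Definition 2.3 (Oracle).** A query $(\theta,\omega,v)$ returns $J$, $L$ and their gradients at $(\theta,\omega)$, together with $H_\theta v$ and $\nabla^2_{\theta\omega}L\,v$. The derivatives are exact and include the dependence of $d_\theta$ on $\theta$. The algorithm has no other access to the instance.

In particular, a Hessian column costs one query.

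**Definition 2.4.** A point $\theta$ is an *$\epsilon$-solution* if $\|\nabla\Phi(\theta)\|^2\le\epsilon$ and $\Phi(\theta)\le\Phi(0)+\sqrt\epsilon$.

The second condition excludes policies that are stationary merely because they have saturated at a poor value. Our lower bound uses it.

## 3 BLO with Recycled Critics

The critic's best response is $u=H_\theta^{-1}b_\theta$, the IHVP is $w=H_\theta^{-1}a_\theta$, and $\Phi=-\langle u,w\rangle_\theta$.

For a subspace $S$ of critic parameters, let $u_S,w_S$ be the $\langle\cdot,\cdot\rangle_\theta$-orthogonal projections of $u,w$ onto $S$. Restricting the critic to $S$ gives the objective $\Phi_S=-\langle u_S,w_S\rangle_\theta$. Define
$$\mathcal L(\theta,x,z)=J(\theta,x)-z^\top\nabla_\omega L(\theta,x)=a_\theta^\top x+b_\theta^\top z-z^\top H_\theta x .$$
The pair $(u_S,w_S)$ is stationary for $\mathcal L$ on $S\times S$. Hence $\nabla\Phi_S=-\nabla_\theta\mathcal L(\theta,u_S,w_S)$, which takes one query once $u_S,w_S$ are known.

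The algorithm solves the full critic problem occasionally. Between solves it descends on $\Phi_S$, where $S$ is spanned by recent critics and IHVPs. It works in the rescaled coordinates of Lemma 4.1 below, with constant $C_*$. Its parameters are
$$\beta=\frac{\sqrt\epsilon}{C_*\ell},\qquad K=\lceil C_1/\sqrt\beta\rceil,\qquad\delta=1/K,$$
where $C_1$ is a large absolute constant and $C_*\ge C_1^2$.

**Algorithm 1.** Start at $\theta=0$ and repeat the following *epoch*.

1. Set $\bar\theta=\theta$ and $S=\{0\}$. From $q$ products with a Gaussian matrix $\Omega$, form $\widehat H=H_{\bar\theta}\Omega(\Omega^\top H_{\bar\theta}\Omega)^\dagger\Omega^\top H_{\bar\theta}$.
2. Perform $K$ *rounds*, each consisting of three steps.
   - **Solve.** Run conjugate gradient (CG) preconditioned by $\widehat H+\mu I$ to find $\tilde u,\tilde w$ within $\delta^3$ of $u,w$ in $\|\cdot\|_\theta$. If $\|\nabla_\theta\mathcal L(\theta,\tilde u,\tilde w)\|\le7\beta/8$, return $\theta$.
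   - **Recycle.** Add $\tilde u,\tilde w$ to $S$.
   - **Descend.** For at most $\lfloor4\delta/\beta\rfloor$ steps, compute $\hat g$ within $\beta/8$ of $\nabla\Phi_S(\theta)$. If $\|\hat g\|\le3\beta/8$, end the round *early*. Otherwise set $\theta\leftarrow\theta-(\beta/4)\hat g/\|\hat g\|$.

## 4 Convergence

All proofs are in Appendix A. The first lemma shows that the actor's smoothness constant is $O(\log^2(3\tau))$. For a vector function $z(\theta)$, write $\|Dz\|_\theta^2=\sum_j\|\partial_jz\|_\theta^2$.

**Lemma 4.1 (Regularity).** Under Assumptions 2.1 and 2.2, substitute $\theta/(C_*\ell)$ for $\theta$, with $C_*=C_*(\gamma)$ large. Then for all $\theta$, unit vectors $h$, subspaces $S$ and $z\in\{u_S,w_S\}$:

1. $|x^\top(\partial_hH_\theta)x'|\le\|x\|_\theta\|x'\|_\theta$ for all $x,x'$;
2. $\|Dz\|_\theta\le1$ and $\|D\partial_hz\|_\theta\le1$;
3. $\|\nabla^2\Phi_S\|\le1$ and $|\Phi_S|\le(1-\gamma)^{-2}$.

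Part 2 bounds a sum over all $n$ directions. Consequently, the critic cannot keep moving quickly in new directions, and the errors of $\Phi_S$ over a whole epoch are of the same order as the worst-case error of one round.

**Lemma 4.2 (Recycling).** In these coordinates, let $\theta_0,\dots,\theta_{K'}$ satisfy $\|\theta_{k+1}-\theta_k\|\le\delta$, where $\delta\le1$ and $K'\le1/\delta$. Let $S_0\subseteq\dots\subseteq S_{K'}$, and suppose $u(\theta_k),w(\theta_k)$ are within $\delta^3$ of $S_k$ in $\|\cdot\|_{\theta_k}$. Then, for an absolute constant $C_2$,
$$\sum_{k<K'}|(\Phi-\Phi_{S_k})(\theta_{k+1})|\le C_2\delta^2,\qquad\sum_{k<K'}\|\nabla(\Phi-\Phi_{S_k})(\theta_{k+1})\|\le C_2\delta .$$

**Theorem 4.3 (Upper bound).** Fix $\gamma$, either objective, and $\epsilon\in(0,1)$. Under Assumptions 2.1 and 2.2, Algorithm 1 with a suitable $q$ returns an $\epsilon$-solution with probability at least $2/3$ using
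$$\widetilde O\big(\epsilon^{-1}+\mathcal M\big)\ \text{queries},\qquad \mathcal M\doteq\min\{\kappa^{1/2}\epsilon^{-3/4},\ \tau^{1/3}\epsilon^{-2/3},\ p\,\epsilon^{-1/2}\}.$$

## 5 A Matching Lower Bound

Let $\mathcal W_D(\nu)$ be the law of $XX^\top$ for a standard Gaussian $D\times\nu$ matrix $X$. Let $U\in\mathbb R^{D\times m}$ consist of the first $m$ columns of the identity.

**Lemma 5.1 (Hidden block).** Let $m$ be odd, $D\ge20m$, $W\sim\mathcal W_D(D+m)$ and $G=U^\top W^{-1}U$. Suppose a deterministic algorithm makes at most $D/2$ adaptive products with $W$ and outputs a symmetric matrix $\widehat G$. For an absolute constant $C$ and all $r>0$,
$$\Pr\big[m\|G-\widehat G\|_F\le r\sqrt m\big]\le(Cr)^{m(m+1)/2}.$$

**Theorem 5.2 (Lower bound).** Fix $\gamma$ and either objective. Let $1\le\kappa,p\le\tau$ and $\epsilon\le c/\ell^4$. Suppose a randomized algorithm returns an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumptions 2.1 and 2.2. Then its worst-case number of queries is at least
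$$c\,\big(\epsilon^{-1}+\mathcal M/\ell\big).$$
For the start-state objective, this holds even if the features must include a constant.

For the occupancy objective, a constant feature makes $w$ independent of $\theta$, so the instance for the second term does not have one.

The construction takes $m\asymp\epsilon^{-1/4}$ and has about $m^2/\log D$ stages. In each stage, the policy moves to states whose feature covariance is a fresh Wishart matrix. The actor must pass $m$ *tolls* there, and passing them all determines the block $G$ approximately. By Lemma 5.1, this costs $\Omega(D)$ queries per stage. Assumption 2.2 permits $D\asymp\min\{m\sqrt\kappa,\ \tau^{1/3}m^{2/3},\ p\}$, and $m^2D\asymp\mathcal M$.

## 6 Conclusion

For small $\epsilon$ and exact black-box queries, we have determined the complexity of AC-BLO with a least-squares linear critic up to logarithms. The polynomially small actor learning rate is unnecessary. A polynomial cost of conditioning remains, but it is additive, and a reused Nyström preconditioner attains it.

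We do not count arithmetic or samples, optimize the dependence on $\gamma$, or treat temporal-difference critics. The hard instance uses a purpose-built smooth policy class and a misspecified critic. Whether the lower bound persists for softmax policies or realizable critics is open.

## Appendix A: Omitted Proofs

### A.1 Convergence Proofs

**Proof of Lemma 4.1.** We first work in the original coordinates. Draw $k\ge0$ with probability $(1-\gamma)\gamma^k$ and run the policy for $k$ steps. The last state has law $d_\theta$, and $\phi$ and $V_\theta$ below are evaluated there.

Let $\xi$ be the gradient of the log-probability of this trajectory, and let $\xi_h=\xi^\top h$. Assumption 2.1 gives $\|\xi\|,\|\nabla\xi\|\le k$. The same representation, started at a given state, bounds $V_\theta(s)$ and its first two derivatives by $C$.

Choose $k_0\le C\ell$ with $\mathbb E[k^4\mathbf 1_{k>k_0}]\le1/\tau$. Since $(\phi^\top x)^2\le\tau\|x\|_\theta^2$, splitting at $k_0$ gives
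$$\mathbb E[k^i(\phi^\top x)^2]\le C\ell^i\|x\|_\theta^2\qquad(0\le i\le4).\tag{1}$$
As $\partial_hH_\theta=\mathbb E[\xi_h\phi\phi^\top]$, part 1 holds with an extra factor $C\ell$.

The function $\phi^\top z$ is the $L^2$ projection of a bounded target $Y$ onto $\{\phi^\top x:x\in S\}$. For $z=u_S$, the target is $V_\theta$. For $z=w_S$, it is $Y_0=1$ under the occupancy objective and $Y_0=\mathbf 1_{k=0}/(1-\gamma)$ under the start-state objective. Thus $\|z\|_\theta\le1/(1-\gamma)$.

Put $\varrho=Y-\phi^\top z$, and differentiate the normal equations $\mathbb E[\varrho\,\phi^\top x]=0$, $x\in S$. This shows that $\phi^\top\partial_jz$ is the projection of $\partial_jY+\xi_j\varrho$. By (1),
$$\|Dz\|_\theta^2\le C+2\,\mathbb E[k^2\varrho^2]\le C\ell^2 .$$

Differentiating again shows that $\phi^\top\partial_h\partial_jz$ is the projection of
$$\partial_h\partial_jY+\xi_h\partial_j\varrho+\xi_j\partial_h\varrho+(\xi_h\xi_j+\partial_h\xi_j)\varrho .$$
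Summing squares over $j$ and using (1) gives
$$\|D\partial_hz\|_\theta^2\le C\Big(1+\mathbb E\big[k^2\|\nabla\varrho\|^2\big]+\mathbb E\big[(k^2+k)^2\varrho^2\big]\Big)\le C\ell^4 .$$

Finally, $\Phi_S=-\mathbb E[Y_0\phi^\top u_S]$, so
$$|\partial_h^2\Phi_S|=\Big|\mathbb E\,Y_0\phi^\top\big(\partial_h^2u_S+2\xi_h\partial_hu_S+(\xi_h^2+\partial_h\xi_h)u_S\big)\Big|\le C\ell^2 .$$
Rescaling removes the factors $C\ell$ from first derivatives and $C\ell^2$ from second derivatives. ∎

We record three consequences. Integrating part 1 gives
$$\exp(-\|\theta-\theta'\|)\,H_\theta\preceq H_{\theta'}\preceq\exp(\|\theta-\theta'\|)\,H_\theta.\tag{2}$$
For $x,x'\in S$, expanding $\mathcal L$ and differentiating the normal equations gives
$$\partial_h\mathcal L(\theta,u_S,w_S)-\partial_h\mathcal L(\theta,u_S-x,w_S-x')=\langle\partial_hw_S,x\rangle_\theta+\langle\partial_hu_S,x'\rangle_\theta+x^\top(\partial_hH_\theta)x',\tag{3}$$
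where $\partial_h\mathcal L$ differentiates only the first argument. By orthogonality,
$$\Phi_S-\Phi=\langle u-u_S,\,w-w_S\rangle_\theta.\tag{4}$$

**Proof of Lemma 4.2.** Constants in this proof are absolute. Define
$$\mathcal P(\theta,S)=\sum_j\Big(\operatorname{dist}_\theta^2(\partial_ju,S)+\operatorname{dist}_\theta^2(\partial_jw,S)\Big)\in[0,2].$$
By Lemma 4.1(2) and (2), $\mathcal P(\theta_{k+1},S)\le\mathcal P(\theta_k,S)+C\delta$. Hence the nonnegative numbers $g_k=\mathcal P(\theta_{k+1},S_k)-\mathcal P(\theta_{k+1},S_{k+1})$ satisfy
$$\sum_kg_k\le2+CK'\delta\le C .$$

Fix $k$, and take all inner products and derivatives at $\theta_{k+1}$. Let $x=u-u_{S_k}$. It is the orthogonal sum of a vector in $S_{k+1}\cap S_k^\perp$ and a vector of norm at most $\delta^3$. The projections of all $\partial_ju,\partial_jw$ onto $S_{k+1}\cap S_k^\perp$ have squared norms summing to $g_k$. Therefore, for unit $h$ and $z\in\{u,w\}$,
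$$|\langle\partial_hz,x\rangle|\le\sqrt{g_k}\,\|x\|+\delta^3.\tag{5}$$

Taylor's theorem gives $u(\theta_k)=u+\partial_{\theta_k-\theta_{k+1}}u+O(\delta^2)$. The left side is within $O(\delta^3)$ of $S_k$, and $x\perp S_k$. Taking inner products with $x$ yields
$$\|x\|^2=\langle u,x\rangle\le\delta\big(\sqrt{g_k}\|x\|+\delta^3\big)+C\delta^2\|x\| .$$
So $\|x\|\le\delta\sqrt{g_k}+C\delta^2$. This bound and (5) also hold for $x'=w-w_{S_k}$.

By (4), the value error is at most $C(\delta^2g_k+\delta^4)$. Apply (3) with $S$ equal to the whole space, together with (5). The gradient error is at most
$$\sqrt{g_k}\,(\|x\|+\|x'\|)+2\delta^3+\|x\|\|x'\|\le C(\delta g_k+\delta^3).$$
Summing over $k$ completes the proof. ∎

**Proof of Theorem 4.3.** *Progress.* By (3), the test in the Solve step has error at most $3\delta^3\le\beta/8$. A returned point therefore has $\|\nabla\Phi\|\le\beta$, and a rejected point has $\|\nabla\Phi\|>3\beta/4$.

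A descent step lowers $\Phi_S$ by at least
$$\tfrac\beta4\big(\tfrac{3\beta}8-\tfrac\beta8\big)-\tfrac{\beta^2}{32}=\tfrac{\beta^2}{32}.$$
Our parameters satisfy $\delta\ge\beta/2$, so a round that does not end early lowers $\Phi_S$ by at least $\delta\beta/16$.

Each round moves a distance at most $\delta$. Lemma 4.2 thus applies to the rounds of an epoch, after adding the exact $u,w$ at the last point to the last subspace.

An early round ends with $\|\nabla\Phi_S\|\le\beta/2$. If the next test rejects, that round has gradient error at least $\beta/4$. So a completed epoch has at most $1+4C_2\delta/\beta\le K/2$ early rounds, for large $C_1$.

At the start of each round's descent, $|\Phi-\Phi_S|\le\delta^6$ by (4). A completed epoch therefore lowers $\Phi$ by at least
$$\beta/32-(C_2+1)\delta^2\ge\beta/64 .$$
An unfinished epoch raises $\Phi$ by at most $(C_2+1)\delta^2\le\sqrt\epsilon$. Hence the algorithm returns an $\epsilon$-solution after $O(1/\beta)$ epochs.

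*Cost of descent.* An epoch stays within distance $1$ of $\bar\theta$, so by (2) all its Hessians are within constant factors of $H_{\bar\theta}$. Maintain the restriction of $H_{\bar\theta}$ to $S$, at a cost of two queries per round. With this preconditioner, CG finds $u_S,w_S$ to accuracy $\delta^3$ in $O(\log(1/\delta))$ queries, and (3) then gives $\hat g$. Descent costs $\widetilde O(1/\beta)$ queries per epoch.

*Cost of solving.* We have $\widehat H=H_{\bar\theta}^{1/2}\Pi H_{\bar\theta}^{1/2}$, where $\Pi$ projects onto the range of $H_{\bar\theta}^{1/2}\Omega$. Thus
$$\tfrac12(\widehat H+\mu I)\preceq H_{\bar\theta}\preceq\big(1+\|H_{\bar\theta}-\widehat H\|/\mu\big)(\widehat H+\mu I).$$

Corollary 2.3 of [10] states that, for sketch size $2j-1\ge5$,
$$\mathbb E\|H-\widehat H\|\le3\lambda_j(H)+\frac{4\exp(2)}{j}\sum_{i\ge j}\lambda_i(H),$$
which is at most $C\operatorname{tr}(H)/j$. Enlarging a sketch cannot increase the error. Concatenate $O(\log(1/\beta))$ independent sketches and apply Markov's inequality to each. With probability at least $2/3$, every epoch then has $\|H_{\bar\theta}-\widehat H\|/\mu=\widetilde O(\tau/q)$. We cap the total number of queries at the bound obtained on this event.

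The following choices give the stated cost per epoch for the sketch and the $2K$ solves.

| $q$ | Cost per epoch |
|---|---|
| $0$ | $\widetilde O(K\sqrt\kappa)$ |
| $\widetilde\Theta(\tau^{1/3}K^{2/3})$ | $\widetilde O(K+\tau^{1/3}K^{2/3})$ |
| the number of features, so that $\widehat H=H_{\bar\theta}$ | $\widetilde O(K+p)$ |

Multiply by $O(1/\beta)$ epochs, and use $1/\beta=\widetilde O(\epsilon^{-1/2})$ and $K=\widetilde O(\epsilon^{-1/4})$. ∎

### A.2 Proof of the Hidden Block Lemma

We use two standard facts [16, Theorems 3.2.10 and 3.2.11]. Let $\Sigma\sim\mathcal W_N(\nu)$ with $\nu\ge N$.

- The first column of $\Sigma$ is $(\sigma,\sqrt\sigma\,g)$, where $\sigma\sim\chi^2_\nu$ and $g\sim\mathcal N(0,I_{N-1})$. The Schur complement of $\sigma$ has law $\mathcal W_{N-1}(\nu-1)$, and these three objects are independent.
- If $O\in\mathbb R^{N\times m}$ has orthonormal columns, then $(O^\top\Sigma^{-1}O)^{-1}\sim\mathcal W_m(\nu-N+m)$.

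**Step 1: the conditional law.** We may assume the queries are orthonormal. After $k$ queries, let $N=D-k\ge10m$, and let $\Sigma$ be the Schur complement of the queried block of $W$. We maintain the following invariant: given the answers, $\Sigma\sim\mathcal W_N(N+m)$ and
$$G=G_k+R^\top\Sigma^{-1}R,$$
where $G_k$ and $R\in\mathbb R^{N\times m}$ are known. Initially $G_0=0$ and $R=U$.

After a known rotation, the next query reveals exactly the first column $(\sigma,\sqrt\sigma g)$ of $\Sigma$. Let $r^\top$ be the first row of $R$, and let $R_2$ be the remaining rows. Block inversion and the first fact preserve the invariant, with
$$G_{k+1}=G_k+rr^\top/\sigma,\qquad R'=R_2-gr^\top/\sqrt\sigma .$$

**Step 2: one query barely shrinks $R$.** Put $s=(m+1)/2$ and $Z=\det(R'^\top R')/\det(R^\top R)$. We claim that, given the past,
$$\mathbb EZ^{-s}\le\exp(Cm^2/N).\tag{6}$$

Right multiplication of $R$ by an invertible matrix leaves $Z$ unchanged. So assume that $R$ has orthonormal columns and $r=(\cos\varphi)\mathbf e_1$. Only the first column of $R_2$ is then changed. Projecting it off the other $m-1$ columns shows that $Z$ is distributed as
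$$\big\|\sin\varphi\,\mathbf e_1+\cos\varphi\,\tilde g/\sqrt\sigma\big\|^2=(\sin^2\varphi+\varrho\cos^2\varphi)(1+\lambda\zeta).$$
Here $\tilde g\sim\mathcal N(0,I_{N-m})$, $\varrho=\|\tilde g\|^2/\sigma$, and $\zeta=\tilde g_1/\|\tilde g\|$ is independent of $\varrho$. The coefficient $\lambda\in[-1,1]$ depends only on $\varrho$ and $\varphi$.

The function $\lambda\mapsto\mathbb E(1+\lambda\zeta)^{-s}$ is even and convex, so it is largest at $\lambda=1$. Since $(1+\zeta)/2\sim\mathrm{Beta}(h,h)$ with $2h=N-m-1$,
$$\mathbb E(1+\zeta)^{-s}=\prod_{i=1}^s\frac{2h-i}{2h-2i}\le\exp(Cm^2/N).$$
By convexity, $(\sin^2\varphi+\varrho\cos^2\varphi)^{-s}\le\sin^2\varphi+\varrho^{-s}\cos^2\varphi$. Chi-square moments give
$$\mathbb E\varrho^{-s}=\prod_{i=1}^s\frac{N+m+2i-2}{N-m-2i}\le\exp(Cm^2/N).$$
This proves (6). After at most $D/2$ queries, the matrix $B=R^\top R$ therefore satisfies $\mathbb E(\det B)^{-s}\le\exp(Cm^2)$.

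**Step 3: the density.** By the second fact, given the answers,
$$m(G-G_k)=B^{1/2}XB^{1/2},\qquad mX^{-1}\sim\mathcal W_m(2m).$$
On the $d=m(m+1)/2$ upper-triangular coordinates, $X$ has the inverse Wishart density
$$\frac{m^{m^2}}{2^{m^2}\Gamma_m(m)}\prod_{i=1}^m\lambda_i(X)^{-(3m+1)/2}\exp\!\Big(-\frac{m}{2\lambda_i(X)}\Big).$$
Each factor in the product is at most $C^m$. Moreover,
$$\Gamma_m(m)=\pi^{m(m-1)/4}\prod_{i=0}^{m-1}\Gamma(m-i/2)\ge c^{m^2}m^{m^2-m(m-1)/4}.$$
The density is thus at most $(C\sqrt m)^d$.

The map $X\mapsto B^{1/2}XB^{1/2}$ has Jacobian $(\det B)^s$, and a Frobenius ball of radius $r\sqrt m$ has volume at most $(Cr/\sqrt m)^d$. The conditional probability of success is therefore at most $(Cr)^d(\det B)^{-s}$. Take expectations and apply Step 2. ∎

### A.3 The Hard Landscape

Let $m$ be a large odd integer, let $\delta=1/m$, and suppose $D\ge20m$ and $m\ge\log D$. The constants $C_0,C_F,\eta,\eta_0,c_1$ below are absolute and are chosen in that order.

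**Random matrices.** Draw independent $W_e\sim\mathcal W_D(D+m)$ for $e=1,\dots,E$, where $E\le m^2$ is specified below. Put $G_e=U^\top W_e^{-1}U$.

For a standard Gaussian $a\times b$ matrix with $a\ge b$, Theorem 1.1 of [17] gives
$$\Pr\big[s_{\min}\le x(\sqrt a-\sqrt{b-1})\big]\le(Cx)^{a-b+1}+\exp(-ca).$$
Also $s_{\max}\le\sqrt a+\sqrt b+x$ with probability at least $1-\exp(-x^2/2)$. Since $G_e^{-1}\sim\mathcal W_m(2m)$, a union bound shows that the event
$$\mathcal G:\qquad\lambda_-I\preceq W_e\preceq\lambda_+I\quad\text{and}\quad\|G_e\|\le C_0/m\quad\text{for all }e$$
has probability at least $0.99$, where $\lambda_-=cm^2/D$ and $\lambda_+=CD$. We build the instance on $\mathcal G$.

Let $M_e=mG_e/(2C_0)$, so that $\|M_e\|\le1/2$. For $i\le m$, let $y^*_{e,i}=(I-M_e)^{-1}\mathbf e_i$. Let $\hat y_{e,i}$ be its rounding to the lattice $(\eta/\sqrt m)\mathbb Z^m$, where $\eta\le1/10$. The rounding error is at most $\eta/2$.

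**Cutoffs.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define:

- $\nu_a(s)=\chi(a+1+s)\chi(a+1-s)$, which is $1$ on $[-a,a]$ and $0$ outside $(-a-1,a+1)$;
- $\sigma(s)=\int_s^{s+1}\chi$, so that $\sigma'\ge0$ vanishes outside $(-1,1)$ and $\sum_{j\in\mathbb Z}\sigma'(t-j)=1$;
- $\operatorname{sat}(s)=\int_0^s(1-\chi(r-1))\,dr$, which equals $s$ for $s\le1$ and is constant for $s\ge2$;
- $P_a(y)=a\operatorname{sat}(\|y\|/a)\,y/\|y\|$, which is 1-Lipschitz, bounded by $2a$, and the identity on $\|y\|\le a$.

Put $\vartheta=\lambda_-/(2m^2\lambda_+)$. There are an integer $R=O(\log D)$ and a smooth $A:\mathbb R\to[0,1]$, equal to $0$ below $-R$ and to $1$ above $R$, with
$$|A'|,|A''|\le\tfrac14\big(\vartheta+\min\{A,1-A\}\big).\tag{7}$$
To obtain one, let $f$ be the logistic function and $R_0=\lceil\log(1/\vartheta)\rceil+1$. The function $f(s)\chi(s+R_0)+(1-f(s))\chi(s-R_0+1)$ satisfies (7) up to an absolute constant. Stretch its argument by a constant factor.

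**Stages.** Set
$$T_0=(2R+16)m,\qquad E=\lfloor m^2/(2R+16)\rfloor\ge cm^2/\log D,\qquad T=ET_0\le m^3 .$$
Define a partition of unity by
$$\alpha_e(t)=A\big(\tfrac{t-(e-1)T_0}m\big)-A\big(\tfrac{t-eT_0}m\big),$$
replacing the first term by $1$ for $e=1$ and the second by $0$ for $e=E$. Each $t$ lies in at most two of the closed supports.

With $t_e=(e-1)T_0+Rm$, we have $\alpha_e=1$ on $[t_e,t_e+16m]$. Let $g_e(t)=\nu_6\big((t-t_e)/m-8\big)$. The tolls of stage $e$ are the integers $j(e,i)=t_e+3m+10i$, $1\le i\le m$. Note that $g_e=1$ within distance $5$ of each of them.

**The chain.** Write $\theta=\delta\cdot(t,y,x_1,\dots,x_T)$, where $t\in\mathbb R$, $y\in\mathbb R^m$ and $x_j\in\mathbb R^{n_0}$. Draw independent *keys* $r_j$ uniformly from the standard basis of $\mathbb R^{n_0}$. Put
$$\psi_j=1-\chi(4\|x_j-r_j\|-1),\qquad h_j=\exp(-\|x_j-r_j\|^2).$$
Set $\psi_j=1$ for $j\le0$, $\psi_j=0$ for $j>T$, and $h_0=0$. Define
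$$F_0=C_F\int_0^t\Big(1-2\sum_{j\in\mathbb Z}\sigma'(s-j)\psi_j\Big)ds+\sum_{j=1}^T\int_0^{\|x_j\|}\chi(s-2)\,ds,$$
$$F_1=\sum_{j=1}^T\nu_1(t-j)\,(\psi_{j-1}h_j+\psi_jh_{j-1}),$$
$$\Lambda=1-\sum_{e,i}\nu_3(t-j(e,i))\,\chi\big(\|y-\hat y_{e,i}\|/\eta-3\big),$$
$$F=F_0-\Lambda F_1+\tfrac12\|y\|^2-\sum_{e,i}\nu_4(t-j(e,i))\langle P_4(y),\mathbf e_i\rangle,$$
$$Q=\tfrac12\sum_eg_e(t)^2\,P_m(y)^\top M_eP_m(y).$$

The term $F_1$ reveals the next key, and $\Lambda$ switches it off at a toll unless $y$ is near $\hat y_{e,i}$. The term $Q$ will be produced by the critic.

We have $F(0)\le0$ and $F\ge-CT$. Also $\|\nabla^2F\|\le C$: at any $t$, only $O(1)$ terms couple different blocks of variables, and the rest of the Hessian is block diagonal with bounded blocks. Finally, $0\le Q\le m^2$ and $\|\nabla Q\|\le C\|y\|$.

**Lemma A.1.** If $\|y\|\ge3$, then $\|\nabla(F-Q)\|\ge\|y\|/6$. For suitable $C_F$ and $\eta_0$, every point with $\|\nabla(F-Q)\|\le\eta_0$ has $\|x_T-r_T\|<1/2$.

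*Proof.* Take $\eta_0<\min\{\eta/2,\exp(-16)/8\}$.

*The variable $y$.* If $\|y\|\ge3$, then $\Lambda$ is locally independent of $y$, because $\|\hat y_{e,i}\|\le2+\eta/2$. The $y$-gradient then has norm at least $\|y\|-1-\|y\|/2\ge\|y\|/6$.

Now consider a point with gradient at most $\eta_0$, so that $\|y\|<3$. If $|t-j(e,i)|\le4$, the $y$-gradient is
$$(I-M_e)(y-y^*_{e,i})+\lambda\,(y-\hat y_{e,i}),$$
where $\lambda\ge0$, and $\lambda=0$ unless $\|y-\hat y_{e,i}\|\ge3\eta$. The second term has nonnegative inner product with $y-y^*_{e,i}$. Hence $\|y-y^*_{e,i}\|\le2\eta_0$, and $\|y-\hat y_{e,i}\|<3\eta$. It follows that $\Lambda=1$ near the point. This also holds if $t$ is farther than $4$ from every toll.

*The variables $x_j$.* The coefficients of $-\psi_j$ and $-h_j$ in $F$ are nonnegative. The latter is
$$\nu_1(t-j)\psi_{j-1}+\nu_1(t-j-1)\psi_{j+1}.$$
Suppose it is at least $1/4$ and $\|x_j-r_j\|\ge1/4$. Differentiate in the unit direction of $x_j-r_j$. Every term contributes a nonnegative amount. If $\|x_j\|\ge3$, the last sum in $F_0$ contributes at least $1/2$. Otherwise $\|x_j-r_j\|<4$, and $h_j$ contributes at least $\exp(-16)/8$. Both cases contradict the gradient bound.

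So a coefficient of at least $1/4$ forces $\psi_j=1$. In particular, if $t\in[j-1,j]$ with $1\le j\le T$, then $\psi_{j-1}$ and $\psi_j$ are either both below $1/4$ or both equal to $1$.

*The variable $t$.* Choose an integer $j$ with $t\in[j-1,j]$. Then
$$\partial_t(F-Q)=C_F(1-2\bar\psi)+O(1),$$
where $\bar\psi$ is a convex combination of $\psi_{j-1}$ and $\psi_j$. The $O(1)$ term is bounded independently of $C_F$ and $\eta$. For large $C_F$, this derivative exceeds $1$ in absolute value whenever the two values are both below $1/4$ or both equal to $1$. That rules out $1\le j\le T$, as well as $j\le0$ and $j\ge T+2$. Hence $j=T+1$ and $\psi_T\ge1/4$, which gives $\|x_T-r_T\|<1/2$. ∎

### A.4 Reinforcement Learning Construction

**Lemma A.2.** On $\mathcal G$, there is an instance with the occupancy objective and the following properties.

1. It satisfies Assumptions 2.1 and 2.2 with parameters $CD^2/m^2$, $CD^3/m^2$ and $D+1$ in place of $\kappa$, $\tau$ and $p$.
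2. For nonrandom $\mu$, $N_0\in[c,1/32]$ and $c_2\asymp c_1^2$,
$$\Phi=N_0c_2\big(\operatorname{sat}(\delta^3F)-\delta^3Q\big).$$
3. A query $(\theta,\omega,v)$ can be answered from $F$, $\nabla F$ and the products $W_e\omega,W_ev$ for those $e$ with $t\in\operatorname{supp}\alpha_e$.

*Proof.* **Features.** Put $X_e^+=W_e-E\vartheta\lambda_+I\succeq W_e/2$ and $X_e^-=\lambda_+I-X_e^+\succ0$. For each such matrix $X$ and each $k\le D$, define
$$\rho_k=\frac{X_{kk}}{2\operatorname{tr}X}+\frac{\|U^\top X^{-1/2}\mathbf e_k\|^2}{2\operatorname{tr}(U^\top X^{-1}U)},\qquad f_k=\frac{X^{1/2}\mathbf e_k}{\sqrt{\rho_k}},\qquad f_k^*=\frac{U^\top X^{-1/2}\mathbf e_k}{\sqrt{\rho_k}} .$$
These satisfy
$$\sum_k\rho_k=1,\qquad\sum_k\rho_kf_kf_k^\top=X,\qquad\sum_k\rho_kf_kf_k^{*\top}=U,\qquad\|f_k\|^2\le2D\lambda_+ .$$
For $X=X_e^+$, we also have $\|f_k^*\|^2\le4\operatorname{tr}G_e\le4C_0$.

**States.** Let $\zeta_e=c_1g_e(t)P_1(\delta y)$. Each state below receives a feature in $\mathbb R\times\mathbb R^D$, a weight and a value. The first two rows range over all $e$, all $k$ and $s=\pm1$. In the first row, $z=\langle f_k^*,\zeta_e\rangle$.

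| State | Feature | Weight | Value |
|---|---|---|---|
| from $X_e^+$ | $(0,sf_k)$ | $(\alpha_e+\vartheta)\rho_k(1+sz)/2$ | $sz$ |
| from $X_e^-$ | $(0,sf_k)$ | $\vartheta\rho_k/2$ | $0$ |
| one more state | $(\sqrt{\lambda_-},0)$ | $1$ | $-c_2\operatorname{sat}(\delta^3F)$ |

Here $c_2=4C_0c_1^2(1+\vartheta)^2$. For small $c_1$, all values lie in $[-1/4,1/4]$.

Give each state of value $\upsilon$ three copies with the same weight, zero features, and values $-\upsilon$ and $\pm\sqrt{1/4-\upsilon^2}$. Each group of four has mean value $0$ and mean squared value $1/8$. The total weight is the constant $8+8E\vartheta$.

The MDP starts at a state with zero features. There the policy chooses one of the above states with probability proportional to its weight, and receives no reward. At a state of value $\upsilon$, the policy chooses reward $\pm1$ with probability $(1\pm\upsilon)/2$. The MDP then enters an absorbing state with zero reward and zero features.

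Thus $V_\theta$ equals the assigned values and is zero at the start state. The occupancy of a listed state is its weight times $N_0=\gamma(1-\gamma)/(8+8E\vartheta)$. The copies ensure that $\mathbb E_{d_\theta}V_\theta=0$ and that $\mathbb E_{d_\theta}V_\theta^2$ is a known constant.

**Smoothness.** In this paragraph, derivatives are taken in $\theta$. By (7), $\log(\alpha_e+\vartheta)$ has first and second derivatives of size at most $1/2$. Each $z$ and its first two derivatives are $O(c_1)$.

The function $\delta^3F$ is bounded below by $-C$ and has Hessian $O(\delta)$. The inequality $\|\nabla f\|^2\le2\sup\|\nabla^2f\|\,(f-\inf f)$ bounds its gradient wherever $\delta^3F\le2$. So $\operatorname{sat}(\delta^3F)$ and its first two derivatives are bounded. Assumption 2.1 follows for small $c_1$.

**Moments.** Put $\bar\zeta=(1+\vartheta)U\sum_e\zeta_e$. Since $\alpha_e=1$ on the support of $g_e$, summing over states gives
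$$H_\theta=N_0\operatorname{diag}\Big(\lambda_-,\ \sum_e\alpha_eW_e\Big),$$
$$a_\theta=N_0\big(\sqrt{\lambda_-},\ \bar\zeta\big),\qquad b_\theta=N_0\big(-\sqrt{\lambda_-}\,c_2\operatorname{sat}(\delta^3F),\ \bar\zeta\big).$$
Part 1 follows with $\mu=N_0\lambda_-$.

Because $P_1(\delta y)=\delta P_m(y)$, we have $\bar\zeta^\top(\sum_e\alpha_eW_e)^{-1}\bar\zeta=c_2\delta^3Q$. This gives part 2.

Part 3 follows from $J=a_\theta^\top\omega$ and $L=\frac12\omega^\top H_\theta\omega-b_\theta^\top\omega+\text{const}$. ∎

### A.5 Main Result

A query *hits* key $j$ if $\|x_j-r_j\|\le1/2$. It *touches* toll $(e,i)$ if $|t-j(e,i)|\le4$ and $\|y-\hat y_{e,i}\|\le4\eta$. It *visits* stage $e$ if $t\in\operatorname{supp}\alpha_e$. Touching a toll implies visiting its stage.

Fix the random seed of an algorithm that makes at most $N$ queries, and take $n_0=100(N+1)T$.

**Lemma A.3.** Fix matrices in $\mathcal G$. Except with probability $0.01$ over the keys, an output that hits key $T$ is preceded by at least $T$ queries, and these queries touch every toll.

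*Proof.* Consider a modified oracle with a counter $k$, initially $0$. It increments the counter at a query when all of the following hold:

- $k<T$;
- $k=0$, or the query hits key $k$;
- $k+1$ is not a toll, or the query touches that toll.

It answers with $\psi_j$ set to zero for all $j$ above the old counter.

The answer uses only keys up to the new counter. Indeed, the only other key that could appear is $r_{k+1}$, through the term $\Lambda\nu_1(t-k-1)\psi_kh_{k+1}$. This term vanishes near the query if key $k$ is not hit. It also vanishes near the query if $k+1$ is an untouched toll, because $\nu_1(1-\nu_3)=0$.

In the modified run, keys above the counter are therefore uniform and independent of the past. A given point hits such a key with probability at most $1/n_0$. With probability at least $0.99$, neither a query nor the output does so. On that event the true and modified runs coincide, and hitting key $T$ requires the counter to have reached $T$. ∎

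**Lemma A.4.** For small $\eta$ and each stage $e$, the following event has probability at most $\exp(-m^2)$: $\mathcal G$ holds, and all tolls of stage $e$ are touched within its first $\lfloor D/4\rfloor$ visits.

*Proof.* Condition on the keys and on the other matrices. Near a query, $F$ depends on $W_e$ only through $\hat y_{e,i}$ for a toll that the query touches.

Let an *advice string* list two items for each toll of the stage:

- the number of the visit that first touches it;
- the difference between $\hat y_{e,i}$ and the lattice rounding of that query's $y$.

In lattice units, this difference has norm at most $4.5\sqrt m$. Comparing volumes with a ball of radius $5\sqrt m$ bounds the number of possible differences by $21^m$. There are thus at most $D^m21^{m^2}$ advice strings.

Each fixed string defines a deterministic procedure. It simulates the algorithm through $\lfloor D/4\rfloor$ visits using Lemma A.2(3). It treats each toll as untouched until the listed visit, and then reads off $\hat y_{e,i}$ from the advice. This uses at most $D/2$ products with $W_e$.

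On the event in the lemma, some string makes the simulation exact. Its procedure obtains the matrix $\widehat Y$ with columns $\hat y_{e,i}$, which satisfies $\|\widehat Y-(I-M_e)^{-1}\|_F\le\eta\sqrt m/2$.

Let the procedure choose a symmetric $\widehat M$ with $\|\widehat M\|\le1/2$ that minimizes $\|\widehat Y-(I-\widehat M)^{-1}\|_F$. The identity
$$M_e-\widehat M=(I-M_e)\big[(I-M_e)^{-1}-(I-\widehat M)^{-1}\big](I-\widehat M)$$
gives $\|M_e-\widehat M\|_F\le\frac94\eta\sqrt m$. So $\widehat G=2C_0\widehat M/m$ succeeds in Lemma 5.1 with $r=5C_0\eta$.

A union bound over advice strings bounds the probability by
$$D^m\,21^{m^2}(C\eta)^{m(m+1)/2}.$$
Since $m\ge\log D$, this is at most $\exp(-m^2)$ for a small absolute $\eta$. ∎

**Proof of Theorem 5.2.** We bound the two terms separately.

*The term $\mathcal M/\ell$, occupancy objective.* Choose an odd $m\asymp\epsilon^{-1/4}$, with a small enough constant that $\sqrt\epsilon\le N_0c_2\eta_0\delta^2/2$. Put
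$$D=\big\lfloor c\min\{m\sqrt\kappa,\ \tau^{1/3}m^{2/3},\ p\}\big\rfloor .$$
The restriction on $\epsilon$ makes $m$ large and gives $m\ge\log D$. If $D<20m$, then $\mathcal M=O(m^3)=O(1/\epsilon)$, and the bound follows from the last part of this proof. Otherwise Lemma A.2 gives an instance of the required class.

An $\epsilon$-solution satisfies $\Phi(\theta)\le\sqrt\epsilon$, because $\Phi(0)\le0$. Hence $\operatorname{sat}(\delta^3F)\le\delta^2+\delta<1$, and near the solution
$$\Phi=N_0c_2\delta^3(F-Q).$$
Its gradient in $\theta$ has norm $N_0c_2\delta^2\|\nabla(F-Q)\|$. Therefore $\|\nabla(F-Q)\|\le\eta_0/2$, and by Lemma A.1 the solution hits key $T$.

Each query visits at most two stages. If $N<ED/8$, some stage is visited at most $\lfloor D/4\rfloor$ times. Draw the instance conditionally on $\mathcal G$. By Lemmas A.3 and A.4, the probability of success is at most
$$0.01+E\exp(-m^2)/0.99<2/3 .$$
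Averaging over the random seed gives a fixed instance on which the algorithm succeeds with probability below $2/3$. Thus $N\ge ED/8\ge c\mathcal M/\ell$.

*The term $\mathcal M/\ell$, start-state objective.* Append the constant feature $\sqrt\mu$ to every state and negate the rewards. Keep the notation $H,a,b,\Phi$ for the old quantities. Since $\mathbb E_{d_\theta}V_\theta=0$, the new Hessian and right-hand side are
$$\begin{pmatrix}\mu&\sqrt\mu\,a^\top\\ \sqrt\mu\,a&H\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0\\-b\end{pmatrix},$$
and $J$ is $\sqrt\mu$ times the new coefficient.

We have $a^\top H^{-1}a=N_0(1+c_2\delta^3Q)\le1/16$. So the new Hessian is within constant factors of $\operatorname{diag}(\mu,H)$, and Assumption 2.2 holds after adjusting constants. Lemma A.2(3) also remains true.

Block inversion gives the new objective
$$\Phi^0=\frac{\Phi}{1-N_0-N_0c_2\delta^3Q},\qquad|\Phi^0|\le Cc_2 .$$
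An $\epsilon$-solution for $\Phi^0$ again has $\Phi\le\sqrt\epsilon$. Differentiating $\Phi=\Phi^0\,(1-N_0-N_0c_2\delta^3Q)$ at that point gives
$$\|\nabla(F-Q)\|\le\eta_0/2+|\Phi^0|\,\|\nabla Q\|\le\eta_0/2+Cc_2\|y\| .$$
For small $c_1$, the first part of Lemma A.1 forces $\|y\|<3$. The right side is then at most $\eta_0$, and the preceding argument applies.

*The term $1/\epsilon$.* Delete $y$, $Q$ and the tolls, so that $F=F_0-F_1$. Now take $\delta=2\sqrt\epsilon/(c_1\eta_0)$ and $T=\lfloor\delta^{-2}\rfloor$.

Use a single state with $\phi=1$, and let the policy choose reward $\pm1$ with probability $\frac12\big(1\mp c_1\operatorname{sat}(\delta^2F)\big)$. The smoothness argument of Lemma A.2 verifies Assumption 2.1, and Assumption 2.2 holds with $\kappa=\tau=p=1$. Both objectives give
$$\Phi=\frac{c_1\operatorname{sat}(\delta^2F)}{1-\gamma},$$
and every oracle answer is determined by $F$ and $\nabla F$.

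An $\epsilon$-solution has $\delta^2F<1$ and $\|\nabla F\|\le\eta_0$. The proofs of Lemmas A.1 and A.3 apply with $\Lambda=1$, and show that at least $T\ge c/\epsilon$ queries are needed.

The larger of the two lower bounds is at least half their sum. ∎
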